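# Metric Distortion with Anonymous Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A platform that elicits pairwise comparisons may want a voter's questions to depend only on her own answers. Ebadian, Halpern and Micha asked what metric distortion such *anonymous* algorithms can achieve. We answer this for deterministic algorithms, up to a constant factor, for every query budget. With $m$ candidates, fewer than $m-1$ queries per voter give unbounded distortion. With $m-1+k$ queries, where $0\le k<m$, the optimal distortion is
$$\Theta\left(1+\frac{\log\big(m/(k+1)\big)}{\log\log m}\right).$$
The upper bound holds for any number of voters, and the lower bound whenever there are at least $\lceil\log_2 m\rceil^3$. The lower bound locates a hard electorate with Brouwer's fixed-point theorem. The matching algorithm uses a hat-guessing strategy and tables obtained by the probabilistic method.

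## 1 Introduction

Opinion platforms and human-feedback systems often learn preferences by showing participants two alternatives at a time. Whoever chooses the pairs also decides which opinions each participant gets to express. If two people hold identical views, but only one is asked about the eventual winner, the other has grounds to complain.

Ebadian *et al.* [2024] studied how to choose such queries under *metric distortion*, the worst-case ratio between the social cost of the winner and the optimal social cost. They showed that $t\le m-1$ queries per voter give distortion $\Theta(m/t)$ when there are enough voters. Their algorithms divide the work: a voter's position in the electorate determines what she is asked. They left open what happens under *anonymity*, which forbids this.

The first obstacle is simple. Everyone might hold the same ranking, so an anonymous algorithm must identify each voter's favorite, which takes $m-1$ comparisons. The favorites alone only guarantee distortion linear in $m$. However, the comparisons used to find them carry more information, and each comparison may be chosen using all of the voter's earlier answers. This leads to our question:

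*How good a winner can we choose from the comparisons that find each voter's favorite, and how many further comparisons does constant distortion require?*

### 1.1 Our approach and results

All algorithms in this paper are deterministic. Write the budget as $t=m-1+k$ with $0\le k<m$, and let $M=m/(k+1)$.

We first prove that every anonymous algorithm has distortion $\Omega(1+\log M/\log\log m)$ on electorates of at least $\lceil\log m\rceil^3$ voters (Section 3.1). It is easy to answer the queries so that *most* candidates could be far from optimal. The difficulty is to do so for *all* candidates, because demoting the few safe ones changes the queries and may create new safe ones. We choose all demotions simultaneously, as a fixed point.

We then match this bound for every number of voters (Section 3.2). A fixed tournament bracket suffices when $k$ is small. For larger $k$, a voter's earlier answers select her later brackets. If voters answer diversely, their brackets are diverse enough to be informative. If many answer alike, they can coordinate on a small set of candidates to examine closely, without communicating.

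In particular, the optimal distortion is bounded exactly when $k+1\ge m/(\log m)^{O(1)}$. Table 1 compares our results with earlier bounds.

| Queries per voter | Earlier lower bound | Earlier upper bound | This paper |
|---|---|---|---|
| $m-1$ | $3$ | $2m-1$ | $\Theta(\log m/\log\log m)$ |
| $m-1+k$ | $3$ | $O(\min\{m,M\log m\})$ | $\Theta(1+\log M/\log\log m)$ |
| $2m-2$ | $3$ | $O(\log m)$ | $\Theta(1)$ |

Table 1: Distortion of deterministic anonymous algorithms, in the worst case over the number of voters. The earlier bounds are the best we know to follow directly from the literature.

Finally, our algorithm closes the logarithmic gap that Ebadian *et al.* left for inter-agent nonadaptive algorithms. Their optimal distortion is $\Theta(m^2/t^2)$ for $t\le m$ and at least $41m^2/t^2$ voters (Section 4). So with $m-1$ queries and a large electorate, anonymity costs a factor of $\Theta(\log m/\log\log m)$, even against algorithms that question each voter in isolation.

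### 1.2 Related Work

The model and the question come from Ebadian *et al.* [2024]. The closest results on anonymous elicitation are due to Kempe [2020b]. He proves a lower bound of $(2m-4)/b-1$ when all voters use the same $b$-bit encoding of their rankings, which is vacuous for $b\ge m-1$. He also obtains distortion $O(m/s)$ from top-$s$ ballots. These can be elicited with $m-1+(s-1)\lceil\log m\rceil$ comparisons, giving the general upper bound in Table 1. The distortion $2m-1$ of plurality and the universal lower bound of $3$ are due to Anshelevich *et al.* [2018]. Gkatzelis *et al.* [2020] attain $3$ with complete rankings.

Other protocols save queries by passing information between voters. Anagnostides *et al.* [2022] obtain distortion $O(\log m)$ from a knockout tournament of $m-1$ majority comparisons. Frank and Peters [2026] obtain constant distortion from approval ballots that follow a plurality poll. Chen *et al.* [2026] obtain distortion $2r-1$ in $r\ge2$ rounds with little communication. In each case a voter's questions depend on other voters' answers, so the protocol is not anonymous in our sense.

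We borrow several tools. Our metrics are a form of the biased metrics of Charikar and Ramakrishnan [2022]. Reasoning along chains of preferences follows Kempe [2020a] and Ebadian *et al.* [2024]. Ajtai *et al.* [2016] prove lower bounds for imprecise comparisons by preventing any element from reaching all others in a few steps. Our adversary has a similar goal, but must also control transitive consequences of each voter's answers. Chase *et al.* [2023] use a fixed-point theorem to locate hard distributions in learning theory. Our coordination step adapts the hat-guessing strategy of Butler *et al.* [2008] for complete bipartite graphs. There, one side's guesses fail only on a short list of possibilities, and the other side covers that list.

## 2 Model

Logarithms are base two. Throughout, $m\ge4$ and $\ell=\lceil\log m\rceil$.

**Metric Voting.** A set $C$ of $m$ candidates and a set $V$ of $n$ voters lie in a pseudometric space with distance $d$. Voter $v$ has a strict ranking $\succ_v$ such that $a\succ_v b$ implies $d(v,a)\le d(v,b)$. The social cost of $a$ is $\mathrm{cost}(a)=\sum_v d(v,a)$.

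**Queries and Distortion.** A query asks one voter to compare two candidates. A $t$-query algorithm makes at most $t$ queries per voter and returns a candidate $a$. Its distortion is the supremum of $\mathrm{cost}(a)/\min_c\mathrm{cost}(c)$ over instances. We read $0/0$ as $1$, and a positive number over $0$ as infinity.

**Error.** An additive guarantee will be easier to compose. Vectors $x\in\mathbb R^C$ and $f\in\mathbb R_{\ge0}^V$ are *compatible* with a profile if $a\succ_v b$ implies $x_a\le x_b+f_v$. Write $\bar f=\frac1n\sum_v f_v$ and $x(A)=\min_{c\in A}x_c$. An algorithm has *error* $\Lambda$ if its winner $a$ satisfies $x_a\le x(C)+\Lambda\bar f$ for every profile and every compatible pair.

For nonempty $A,B\subseteq C$, write $A\succeq_v B$ if $v$'s favorite in $A\cup B$ belongs to $A$. This implies $x(A)\le x(B)+f_v$. If it holds for every $v$ in a nonempty set $U$, averaging gives
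$$x(A)-x(B)\le\frac1{|U|}\sum_{v\in U}f_v\le\frac n{|U|}\bar f.\tag{1}$$

**Lemma 1.** *(a) Error $\Lambda$ implies distortion at most $1+2\Lambda$.*

*(b) Suppose that for at least $\beta n$ voters we know how $\succeq_v$ orders the disjoint nonempty sets $A_1,\dots,A_p$. Then we can select $A_i$ such that $x(A_i)\le x(A_1\cup\dots\cup A_p)+4\bar f/\beta$ for every compatible pair.*

*Proof.* (a) Let $o$ be optimal. By the triangle inequality, $x_c=d(c,o)$ and $f_v=2d(v,o)$ are compatible. Hence $\mathrm{cost}(a)\le\mathrm{cost}(o)+nx_a\le(1+2\Lambda)\,\mathrm{cost}(o)$.

(b) Form the majority tournament of these voters on the sets, breaking ties arbitrarily. Every tournament has a *king*, a vertex that reaches all others by at most two edges. Select one, and apply (1) to each edge with $|U|\ge\beta n/2$. □

### 2.1 Algorithm Restrictions

**Inter-agent nonadaptivity.** Each voter is questioned by her own comparison decision tree. The winner may be any function of all the answers.

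**Anonymity.** All voters are questioned by the *same* decision tree, which may depend on $m$, $n$ and $t$. The winner may again be any function of the answers.

A *transcript* is a run of the tree on some ranking. We view it as an acyclic digraph on $C$, with an edge from the winner to the loser of each query. A candidate with no incoming edge is *unbeaten*. The following observation is close to the indistinguishability argument in Theorem 5 of Ebadian *et al.* [2024].

**Lemma 2.** *If an anonymous algorithm has finite distortion for some number of voters, then each transcript of its tree for that number has exactly one unbeaten candidate. In particular, $t\ge m-1$.*

*Proof.* Acyclicity gives at least one unbeaten candidate. If a transcript has two, let every voter produce it. Some unbeaten candidate $b$ is not elected, and moving $b$ to the top of every ranking changes no answer. Place all voters at $b$, and all other candidates at distance one from them. The distortion is infinite. Finally, beating $m-1$ candidates takes $m-1$ queries. □

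## 3 Anonymous $t$-Query Algorithms

In this section, $t=m-1+k$ with $0\le k<m$, and $M=m/(k+1)$. For larger budgets, the case $k=m-1$ already gives constant distortion.

### 3.1 Lower Bound

**Theorem 1.** *For every $n\ge\ell^3$, every deterministic anonymous $(m-1+k)$-query algorithm has distortion at least*
$$\frac{\log M}{9\log\ell}-3$$
*on some instance with $n$ voters. Since distortion is at least one, it is $\Omega(1+\log M/\log\log m)$.*

Fix the algorithm's tree for $n$ voters. By Lemma 2, we may assume that every transcript has exactly one unbeaten candidate. Set
$$D=\left\lfloor\frac{\log M}{6\log\ell}\right\rfloor-1.$$
The theorem is trivial if $D\le0$, so assume $D\ge1$. Note that $D+1\le\ell/6$ and $\ell^{6(D+1)}\le M$.

Within a transcript, write $a\leadsto b$ if there is a directed path from $a$ to $b$, possibly of length zero. We first show that a voter can follow any coarse ranking while revealing few such relations.

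**Lemma 3.** *For every level function $\lambda:C\to\{0,\dots,D\}$ there is a transcript $\tau(\lambda)$ in which:*

1. *$a\leadsto b$ implies $\lambda(a)\le\lambda(b)$;*
2. *for every $B\subseteq C$, at most $\ell^2(|B|+k)$ candidates have a path to $B$.*

*Proof.* Give each candidate weight one, and answer queries as follows.

- If the levels differ, the candidate with the smaller level wins.
- If the levels agree and both are unbeaten, the heavier wins and adds the loser's weight to its own. Ties are broken by index.
- If the levels agree and exactly one is unbeaten, that one wins.
- Otherwise, choose by a fixed rule an answer that creates no cycle.

Levels never decrease along an edge, so an edge between levels lies on no cycle. An edge leaving an unbeaten candidate cannot close a cycle either. The answers are therefore acyclic, and so they are produced by some ranking. Property 1 is immediate.

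Define the *parent* of a beaten candidate to be the first candidate that beat it. Along a chain of parents, levels never increase. If a candidate and its parent share a level, both were unbeaten when they met. The parent's weight then became at least twice the child's, and the child's weight never changed again. Weights lie between $1$ and $m$, so the chain has at most $\ell+1$ candidates per level. Each candidate thus has at most $(D+1)(\ell+1)\le\ell^2$ ancestors, counting itself.

Exactly $m-1$ queries create parent edges, so there are at most $k$ other edges. Consider a path from $a$ to $B$. If it uses only parent edges, then $a$ is an ancestor of a member of $B$. Otherwise, $a$ is an ancestor of the tail of the first other edge on the path. This gives property 2. □

Given a collection of transcripts, a *hop* is a step from $a$ to $b$ such that $a\leadsto b$ in one of them. Different hops may use different transcripts. Let $Y_a$ be the least number of transcripts whose deletion leaves some candidate unreachable from $a$ within $D$ hops. Deleting all transcripts always achieves this.

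**Lemma 4.** *There is a collection of $n_0=\ell^3$ transcripts in which $Y_a\le n_0/D$ for every candidate $a$.*

*Proof.* **Most candidates have $Y_a=0$.** Take any $n_0$ transcripts of the form $\tau(\lambda)$. Fix a candidate $c$, and let $B_i$ be the set of candidates that reach $c$ within $i$ hops. By Lemma 3,
$$|B_{i+1}|+k\le(n_0\ell^2+1)(|B_i|+k)\le\ell^6(|B_i|+k).$$
Hence $|B_D|\le\ell^{6D}(k+1)$. Every $a\notin B_D$ has $Y_a=0$, so
$$\sum_{a\in C}Y_a\le\ell^{6D+3}(k+1)<M(k+1)=m.\tag{2}$$

**A fixed point makes every expectation small.** For $\theta\in[0,D]^C$, draw independent uniform shifts $\xi_1,\dots,\xi_{n_0}\in[0,1)$. Take the transcripts $\tau(\lambda_1),\dots,\tau(\lambda_{n_0})$, where
$$\lambda_i(c)=\lfloor\theta_c+\xi_i\rfloor.$$
Let $y_a(\theta)=\mathbb E[Y_a]$. With common shifts, the collections for $\theta$ and $\theta'$ differ with probability at most $n_0\|\theta-\theta'\|_1$. Since $0\le Y_a\le n_0$, each $y_a$ is continuous.

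By Brouwer's theorem, every continuous map from $[0,D]^C$ to itself has a fixed point. Thus some $\theta$ satisfies
$$\theta_a=\min\big\{D,\ \max\{0,\ \theta_a+y_a(\theta)-1\}\big\}\qquad\text{for all }a.$$
At this point, $y_a(\theta)<1$ forces $\theta_a=0$, and $y_a(\theta)>1$ forces $\theta_a=D$. By (2), some $b$ has $y_b(\theta)<1$, and hence $\theta_b=0$.

Suppose that $y_a(\theta)>1$, so that $\theta_a=D$. A hop from $c$ to $c'$ in transcript $i$ requires $\lambda_i(c)\le\lambda_i(c')$, which implies $\theta_{c'}>\theta_c-1$. So $a$ cannot reach $b$ within $D$ hops, whatever the shifts are. Then $Y_a=0$ always, a contradiction. We conclude that $y_a(\theta)\le1$ for every $a$.

**One collection works for all candidates.** Changing one shift changes one transcript. This changes $Y_a$ by at most one, since that transcript can be added to the deleted set. McDiarmid's inequality [1989] states that a function of $n_0$ independent variables with this property exceeds its mean by $z$ with probability at most $e^{-2z^2/n_0}$. Therefore
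$$\Pr[Y_a>1+\ell^2]\le e^{-2\ell}<1/m.$$
By a union bound, some outcome has $Y_a\le1+\ell^2\le n_0/D$ for all $a$. □

*Proof of Theorem 1.* Assign the transcripts of Lemma 4 to the $n$ voters as evenly as possible. Each is assigned at most $2n/n_0$ times. Write $\leadsto_v$ for reachability in voter $v$'s transcript, and let $a$ be the algorithm's winner. There are a set $X$ of at most $2n/D$ voters and a candidate $b$ such that $a$ cannot reach $b$ within $D$ hops using voters outside $X$.

Let $\mathrm{hop}(c)\in\mathbb N\cup\{\infty\}$ be the least number of such hops from $a$ to $c$. Define
$$x_c=\max\{0,D-\mathrm{hop}(c)\},\qquad f_v=\begin{cases}D&v\in X,\\1&v\notin X.\end{cases}$$
Then $x_a=D$ and $x_b=0$. Moreover, $c\leadsto_v c'$ implies $x_c\le x_{c'}+f_v$. Set
$$d(v,c)=\frac{f_v}2+\min\{x_{c'}:c\leadsto_v c'\}.$$
We have $d(v,c)\ge f_v/2$ and $|d(v,c)-x_c|\le f_v/2$. Hence, for all voters $u,v$ and candidates $c,c'$,
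$$d(v,c)\le\frac{f_v}2+\frac{f_u}2+\Big(x_c-\frac{f_u}2\Big)\le d(v,c')+d(u,c')+d(u,c).$$
Every edge of the complete bipartite graph with these lengths is therefore a shortest path, so $d$ extends to a metric.

If $c\leadsto_v c'$, then $d(v,c)\le d(v,c')$. Let $v$ rank candidates by distance, breaking ties by a ranking that produces her transcript. She gives exactly the assigned answers, so the algorithm elects $a$.

Finally, let $F=\sum_v f_v\le3n$. We have $\mathrm{cost}(b)=F/2$ and $\mathrm{cost}(a)\ge nD-F/2$. The distortion is at least
$$\frac{2D}3-1\ge\frac{\log M}{9\log\ell}-3.\qquad\square$$

### 3.2 A Matching Upper Bound

**Theorem 2.** *For every $0\le k<m$, there is a deterministic anonymous $(m-1+k)$-query algorithm whose error, and hence distortion, is $O(1+\log M/\log\log m)$ for every number of voters.*

We partition the candidates into *blocks*. A *$(q,h)$-bracket* on a block $A$ is a rooted tree of depth at most $h$, with at most $q$ children per node, whose leaves are the candidates of $A$. One exists whenever $|A|\le q^h$. We identify each node with its set of leaves.

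A voter *plays* the bracket from the leaves upward. At a node with $p$ children, she makes $p-1$ comparisons among her favorites of the children to find her favorite of the node. This takes $|A|-1$ queries in total.

#### Warm-up Case: $\log M\ge\ell^{1/3}$

**Algorithm Description.** Use $R=1+\lfloor k/\ell\rfloor$ blocks of nearly equal size, each with a $(q,h)$-bracket. Every voter plays all brackets and sorts her block favorites by binary insertion. This takes at most $m-R+(R-1)\ell\le m-1+k$ queries.

Select a block by Lemma 1(b). Then descend its bracket, keeping a *load* for each voter, initially zero. At each node, consider the $\lceil n/2\rceil$ voters with the smallest loads. Move to the child containing the favorite (within the node) of as many of them as possible. If $U$ is this set of supporters, add $n/|U|$ to the load of each. Return the leaf reached.

**Distortion Analysis.** Each step adds $n$ to the total load, so a voter in the less loaded half has load at most $2h$. Also $|U|\ge n/(2q)$, so her load increases by at most $2q$. No load ever exceeds $2h+2q$.

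Sum the first inequality of (1) along the descent. The coefficient of $f_v$ is $v$'s final load divided by $n$, so the descent loses at most $(2h+2q)\bar f$. Including the choice of block, the error is at most $4+2h+2q$.

Blocks have size at most $\lceil M\ell\rceil$. For large $m$, take $q=\lfloor\ell^{1/4}\rfloor$ and $h=O(1+\log M/\log\ell)$. When $\log M\ge\ell^{1/3}$, we have $q=O(\log M/\log\ell)$, which proves Theorem 2 in this case. Taking $q=2$ and $h=\ell$ proves it for all $m$ below any fixed constant.

#### General Case: $\log M<\ell^{1/3}$

We must now avoid the additive term $q$. This is possible if different voters play a node in sufficiently different ways.

A *labeling* is a map $\phi:[q]\to\{0,1\}^q$. For $0\le j\le q$, the *$j$-cell* of $a$ consists of the indices whose labels share their first $j$ bits with $\phi(a)$. To play a node with $p\le q$ children *according to $\phi$*, restrict the cells to $[p]$. The voter finds her best child in each $q$-cell, then in each $(q-1)$-cell, and so on down to the single $0$-cell. The cells are nested, so this still takes $p-1$ comparisons.

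**Definition 1 (Balance).** *The discrepancy of a distribution over labelings is the maximum of*
$$\Big|\Pr[\text{the }j\text{-cell of }a\text{ avoids }S]-(1-2^{-j})^{|S|}\Big|$$
*over $0\le j\le q$, $a\in[q]$ and $S\subseteq[q]\setminus\{a\}$, where $0^0=1$. The distribution is balanced if its discrepancy is at most $\eta=1/400$.*

A uniformly random labeling has discrepancy zero. The next lemma, proved in Appendix A, allows arbitrary dependence between a voter's labeling and her ranking.

**Lemma 5.** *Suppose a set of at least $n/2$ voters play a node $A$ according to labelings whose empirical distribution is balanced. From their answers we can select a child $A'$ such that $x(A')\le x(A)+2400\bar f$ for every compatible pair.*

**Parameters.** We may assume that $m$ is sufficiently large. Set
$$P=\lceil22M\ell\rceil,\qquad R=\lceil m/P\rceil,\qquad r=\lceil R/P\rceil,$$
$$N=\lfloor\sqrt\ell\rfloor,\qquad q=\lfloor\ell^{1/4}\rfloor,\qquad h=\lceil\log_qP\rceil.$$
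Since $\log P=O(\ell^{1/3})$, the following estimates hold uniformly in $k$:
$$P\to\infty,\qquad q+\log P=o(N),\qquad P^N=m^{o(1)},\qquad r=m^{1-o(1)}.\tag{3}$$

Partition the candidates into $R$ blocks of size at most $P$, each with a $(q,h)$-bracket. Group the blocks into at most $P$ nonempty *phases* of at most $r$ blocks each. A *seed* is a possibly empty sequence of fewer than $P$ blocks, so there are at most $m^P$ seeds.

The algorithm uses three tables, fixed in advance and shared by all voters. Their existence is proved in Appendix B.

**Lemma 6.** *One can assign a set of blocks $G(s)$ to each seed $s$, a set of seeds $L(K)$ to each set $K$ of $2r$ blocks, and a labeling $\phi_{A,s}$ to each block $A$ and seed $s$, so that:*

*(a) $|G(s)|\le2r/P$ and $|L(K)|\le r/P$.*

*(b) If $\Sigma$ is a nonempty set of at most $2N$ seeds disjoint from $L(K)$, then $K\cap\bigcap_{s\in\Sigma}G(s)\ne\emptyset$.*

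*(c) If $s$ is drawn from any distribution giving each seed probability at most $1/N$, then the distribution of $\phi_{A,s}$ is unbalanced for fewer than $r/P$ blocks $A$.*

Think of $G(s)$ as a guess, made by voters with seed $s$, at the blocks that other voters like. By (b), a voter who likes the blocks in $K$ can compute a short list of seeds that accounts for all failed guesses.

**Algorithm Description.** Every voter is questioned as follows.

> **Algorithm 1: Anonymous elicitation from voter $v$**
>
> 1. For each phase $j$ in order:
>    - Let $s_{v,j}$ be the sequence of $v$'s best blocks in phases $1,\dots,j-1$, one per phase.
>    - For each block $A$ of phase $j$, play its bracket, using $\phi_{A,s_{v,j}}$ at every node. Insert its winner into a sorted list of block winners.
> 2. Let $K_v$ be the set of $v$'s $2r$ best blocks.
> 3. *Inspect*, that is, completely sort, each block that belongs to $K_v$, belongs to some $G(s_{v,j})$, or occurs in a seed in $L(K_v)$.

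Each query depends only on the voter's own answers, so the algorithm is anonymous. By Lemma 6(a), she inspects at most $5r$ blocks. We have $rP\le2R$ and $2\le R\le2m/P$, so the number of queries is at most
$$m-R+R\ell+5rP\ell\le m-2+\frac{22m\ell}P\le m-1+k.$$

We now describe the aggregation. A voter is *rare* in phase $j$ if at most $n/(2N)$ voters, including herself, have her seed in that phase. Let $T$ be the last phase in which fewer than $n/2$ voters are rare. It exists because everyone starts with the empty seed. A block is *solved* if either

- at least $n/8$ voters inspect it, or
- it lies in a phase after $T$, and the labelings used on it by that phase's rare voters have a balanced empirical distribution.

Select a solved block $A$ by applying Lemma 1(b) to the solved blocks and all voters. If at least $n/8$ voters inspected $A$, apply Lemma 1(b) to its individual candidates and those voters. Otherwise, descend its bracket using Lemma 5 at each node.

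**Distortion Analysis.** Call $v$ *covered* if $K_v$ contains a solved block. The next lemma is the main step. It also shows that solved blocks exist.

**Lemma 7.** *More than $n/4$ voters are covered.*

*Proof.* In each phase after $T$, at least $n/2$ voters are rare. The seed of a uniformly random rare voter thus takes each value with probability at most $1/N$. By Lemma 6(c), fewer than $r$ blocks after phase $T$ are unsolved in total.

More than $n/2$ voters are not rare in phase $T$. Let $Z$ be the uncovered voters among them, and write $s_u=s_{u,T}$. The voters in $Z$ have at most $2N$ distinct seeds. It suffices to prove $|Z|\le n/4$, which we do by counting pairs $(u,v)\in Z\times Z$.

*Pairs with $s_u\notin L(K_v)$.* Fix $v\in Z$. If there are any such $u$, Lemma 6(b) gives a block in $K_v$ that all of them inspect. That block is unsolved because $v$ is uncovered. So there are fewer than $n/8$ choices of $u$.

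*Pairs with $s_u\in L(K_v)$.* Fix $u\in Z$. All $2r$ blocks of $K_u$ are unsolved. At most $r$ lie in phase $T$ and fewer than $r$ lie later, so one lies in an earlier phase. Voter $u$'s best block of that phase also belongs to $K_u$, so it is unsolved. It occurs in $s_u$, so every $v$ with $s_u\in L(K_v)$ inspects it. There are thus fewer than $n/8$ choices of $v$.

Together these give $|Z|^2\le|Z|\,n/4$. □

*Proof of Theorem 2.* Only the general case remains. Fix a compatible pair $(x,f)$. Let $B$ be a block with $x(B)=x(C)$, and let $H$ be the union of the solved blocks.

If $B$ is solved, then $x(H)=x(C)$. Otherwise, fewer than $n/8$ voters have $B\in K_v$, because all such voters inspect $B$. By Lemma 7, more than $n/8$ covered voters then have $B\notin K_v$, and each of them has $H\succeq_v B$. In either case, using (1), we get $x(H)\le x(C)+8\bar f$.

By Lemma 1(b), the selected block satisfies $x(A)\le x(C)+12\bar f$. Choosing a candidate within it loses at most $32\bar f$ by Lemma 1(b), or at most $2400h\bar f$ by Lemma 5. The error is therefore at most
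$$12+2400h=O\left(1+\frac{\log M}{\log\log m}\right).\qquad\square$$

## 4 Inter-Agent Nonadaptive Algorithms

We now let different voters have different trees. For this setting, Ebadian *et al.* [2024, Theorems 4 and 5] prove a lower bound of $\Omega(m^2/t^2)$ and, with enough voters, an upper bound of $O(m^2\log^2t/t^2)$. Their algorithm assigns voters to pairs of candidate groups and has them sort both groups. We keep that assignment and replace sorting by Theorem 2.

**Theorem 3.** *For $1\le t\le m$ and $n\ge41m^2/t^2$, there is a deterministic inter-agent nonadaptive $t$-query algorithm with distortion $O(m^2/t^2)$.*

*Proof.* Let $s=\max\{1,\lfloor t/4\rfloor\}$. Partition the candidates into $g=\lceil m/s\rceil$ groups $C_1,\dots,C_g$ of size at most $s$. Then $2\le g\le9m/t$, so $n\ge\binom g2$. Assign to each pair of groups its own panel of $\lfloor n/\binom g2\rfloor\ge n/g^2$ voters.

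Each panel runs a constant-error algorithm on the $m'\le2s$ candidates of its two groups. If $m'\ge4$, Theorem 2 provides one with $2m'-2\le t$ queries. Otherwise, a single fixed bracket does so with $m'-1\le t$ queries.

Fix a compatible pair. The average of $f$ on any panel is at most $g^2\bar f$. Hence, for some $\Delta=O(g^2)\bar f$, every panel's winner $w_{ij}$ satisfies
$$x_{w_{ij}}\le x(C_i\cup C_j)+\Delta.$$

Draw an edge from $i$ to $j$ if $w_{ij}\in C_i$. Such an edge implies $x(C_i)\le x(C_j)+\Delta$. Take a king $i$ of this tournament, and return $w_{ij}$ for any $j\ne i$. Then $x_{w_{ij}}\le x(C_i)+\Delta\le x(C)+3\Delta$, and Lemma 1(a) completes the proof. □

## 5 Discussion

For deterministic anonymous algorithms, finite distortion first becomes possible at $m-1$ queries per voter. The optimal distortion then stays at $\Theta(\log m/\log\log m)$ through $m^{1-\varepsilon}$ additional queries, for any fixed $\varepsilon>0$. It becomes constant at $m/(\log m)^{O(1)}$ additional queries.

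Ebadian *et al.* also suggest giving all voters exactly the same queries. If this set is fixed in advance, it must contain every pair. An omitted pair, ranked first and second, leaves two unbeaten candidates, and Lemma 2 applies. Letting queries depend on a voter's own answers thus reduces the budget for constant distortion from $\binom m2$ to $m+o(m)$.

Our general algorithm is an asymptotic construction. Its constants are large, and we do not give an efficient way to build its tables. A simple, explicit anonymous algorithm with constant distortion and $m+o(m)$ queries would be valuable. The leading constant at $t=m-1$, where the simple fixed bracket already has the optimal order, also remains open.

## Appendix

### A Proof of Lemma 5

Let $V'$ be the given voters, and let $A_1,\dots,A_p$ be the children of $A$. Let $W_j(c)$ be the fraction of voters in $V'$ for whom $c$ is the best child in its $j$-cell. Put $\alpha=1/100=4\eta$. By balance,
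$$W_q(c)\ge(1-2^{-q})^{p-1}-\eta\ge\tfrac34-\eta>\alpha.$$
Choose the smallest $j$ for which some $a$ has $W_j(a)\ge\alpha$, and select $A_a$.

Fix a compatible pair, and set $\delta=2\bar f/\eta=800\bar f$. Define
$$S_i=\{c\in[p]:x(A_c)\le x(A)+i\delta\},$$
and pick $b\in S_0$. We must show that $a\in S_3$.

Call $v$ *close* if $f_v\le\delta$. By Markov's inequality, at most $\eta n/2\le\eta|V'|$ voters are not close. (If $\bar f=0$, all voters are close.) Whenever a close voter's cell meets $S_i$, her best child in that cell belongs to $S_{i+1}$.

Suppose that $a\notin S_3$. If $a$ wins its cell for a close voter, then that cell avoids $S_2$. Thus
$$\alpha\le W_j(a)\le(1-2^{-j})^{|S_2|}+2\eta.$$
Since $S_2$ is nonempty, this gives $j\ge1$ and $|S_2|\le2^j\ln200<12g$, where $g=2^{j-1}$. By the minimality of $j$,
$$\sum_{c\in S_2}W_{j-1}(c)<12\alpha g<\frac g8.\tag{4}$$

Next, $b$ wins its cell for a close voter whenever that cell avoids $S_1\setminus\{b\}$. Balance and Bernoulli's inequality give
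$$\alpha>W_{j-1}(b)\ge1-\frac{|S_1|-1}g-2\eta.$$
Hence $|S_1|>g/2+1$. Choose $S'\subseteq S_1$ of size $\lfloor g/2\rfloor+1$.

Fix $c\in S'$. By the same two inequalities, at least a fraction $\frac12-2\eta>\frac14$ of $V'$ are close and have no other member of $S'$ in the $(j-1)$-cell of $c$. For any one voter, the cells counted in this way for different $c$ are distinct, so they have distinct winners. All of these winners lie in $S_2$. Therefore
$$\sum_{c\in S_2}W_{j-1}(c)>\frac{|S'|}4>\frac g8,$$
contradicting (4). □

### B Proof of Lemma 6

Put each block in each $G(s)$ with probability $P^{-2}$, and choose each $\phi_{A,s}$ uniformly at random, all independently. We show that each requirement fails with probability $o(1)$. All asymptotic estimates use (3).

**Sizes of the guesses.** We have $\mathbb E|G(s)|=R/P^2\le r/P$. By a Chernoff bound, $|G(s)|>2r/P$ has probability at most $e^{-r/(3P)}$. Summing over the at most $m^P$ seeds gives $o(1)$.

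**The lists.** Say that a nonempty set $\Sigma$ of at most $2N$ seeds *misses* $K$ if $K\cap\bigcap_{s\in\Sigma}G(s)=\emptyset$. For $|K|=2r$, this has probability
$$(1-P^{-2|\Sigma|})^{2r}\le\exp(-2rP^{-4N}).$$
These events are independent for pairwise disjoint sets $\Sigma$.

Let $z=\lceil\sqrt m\rceil$. There are at most $m^{2r}$ choices of $K$ and at most $m^{2PN}$ choices of each $\Sigma$. The probability that some $K$ is missed by $z$ pairwise disjoint sets is therefore at most
$$\exp\big((2r+2PNz)\ln m-2rzP^{-4N}\big).$$
The positive term is at most $m^{1+o(1)}$, while the subtracted term is $m^{3/2-o(1)}$. So this probability is $o(1)$.

For each $K$, take a maximal pairwise disjoint family of sets that miss $K$, and let $L(K)$ be its union. Outside the event above, $|L(K)|\le2Nz\le r/P$, which completes (a). By maximality, no set disjoint from $L(K)$ misses $K$, which proves (b).

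**Balance.** We use the standard reduction to uniform sources from the theory of randomness extraction [Chor and Goldreich, 1988]. Fix a set $\Sigma$ of exactly $N$ seeds. Call a block $A$ *bad for $\Sigma$* if the distribution of $\phi_{A,s}$, for uniform $s\in\Sigma$, has discrepancy greater than $\eta/2$. By Hoeffding's inequality and a union bound over the triples in Definition 1, this has probability at most
$$2(q+1)q2^q e^{-\eta^2N/2}\le P^{-4}.$$
Blocks are bad independently, and the expected number of bad blocks is at most $R/P^4\le r/P^3$. Since $P\ge6$, a Chernoff bound shows that at least $r/P^2$ are bad with probability at most $2^{-r/P^2}$. There are at most $m^{PN}$ sets $\Sigma$. So, with probability $1-o(1)$, each has fewer than $r/P^2$ bad blocks.

Now take any distribution on seeds with all probabilities at most $1/N$. The vertices of the polytope of such distributions are the uniform distributions on $N$ seeds. We can therefore sample from it by drawing a random $N$-element set $\Sigma$ and then a uniform member of $\Sigma$.

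Discrepancy is convex and at most one. Under this distribution, the discrepancy for block $A$ is thus at most
$$\frac\eta2+\Pr_\Sigma[A\text{ is bad for }\Sigma].$$
For each unbalanced block, the probability on the right exceeds $\eta/2$. These probabilities sum to less than $r/P^2$ over all blocks. Hence fewer than $2r/(\eta P^2)<r/P$ blocks are unbalanced, proving (c). □
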